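# Compact Rendezvous of Disk Robots with Memoryless Followers and Sensing, Connectivity and Collision Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ disk-shaped unicycles of diameter $\delta$ cannot meet at a point, and any region that holds it has radius at least of order $\delta\sqrt N$. This order is shown to be attainable with limited-range sensing and no messages, while collisions are avoided and the network stays connected at all times. The followers are anonymous and memoryless, do not know $N$, and measure only relative positions and their own absolute orientation. One informed robot has memory and knows the destination, the desired orientation and an upper bound on $N\ge4$. In polynomially many synchronous rounds, all robots stop within $4\delta\sqrt N$ of the destination with the desired orientation. Without an informed robot, the follower law produces a connected packing whose centers lie in a disk of radius $2\delta\sqrt N$, which is known as strong gathering. The results assume an obstacle-free plane, exact motion, and exact, unobstructed sensing. The robots must also start at least $\sqrt2\,s$ apart, with a sensing radius $R\ge14s$ and a network that is connected at range $R-11s$. Here $s=2\delta$ for the first result and $s=\delta$ for the second.

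## 1 Introduction

Rendezvous is a basic task for networked robots, and its theory is well developed when the robots are points. Memoryless laws that keep a range-limited network connected are given in [2, 3, 4], and unicycles are treated in [5]. Point robots can also be brought close together without coinciding, provided that the sensing radius exceeds the initial link length by a margin [6, 7]. Physical robots obstruct one another, however. A large team never fits within one sensing disk, and the constraints that keep it connected can lock against those that keep its members apart.

Kan, Klotz, Pasiliao, Shea and Dixon [1] consider unicycles that must reach a destination and an orientation known to a single informed robot. The followers use relative positions and an absolute orientation measurement, and exchange no messages. To resolve the conflict between meeting and not colliding, collision avoidance is switched off in a disk around the destination whose radius exceeds $R(N-1)$, where $R$ is the sensing radius. Any connected team whose leader is at the destination already lies in that disk. This raises the question of how tightly such a team can gather if collision avoidance is never switched off.

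Gathering of disks is studied in [8] for three and four robots and in [9] for any number. Bandettini, Luporini and Viglietta [10] use the term *strong gathering* for forming a connected packing within radius $O(\delta\sqrt N)$. A compact packing is formed in [11] from initial configurations in which the robots can be ordered. The robots in [8, 9, 11] have unlimited sensing range. With limited range, every robot is given the gathering point in [12], the evidence in [13] comes from simulation, and the robots in [14] form a line. On a lattice that is given in advance, compact shapes can be reached with randomization [15] or with memory and messages [16].

In this work a deterministic, memoryless, sampled-data law is developed that has no spurious equilibria. From every initial configuration with the spacing and connectivity margin specified in Section 2, it assembles the robots into a compact piece of a square lattice (Theorem 2). The robots need not start on a lattice, and the law does not depend on $N$. To the author's knowledge, strong gathering in the continuous plane has not previously been proved for a deterministic, memoryless, limited-range law without a common target. In synchronous rounds, one informed robot that knows a bound on $N\ge4$ can then take the team to any destination and give it any common orientation (Theorem 3). The followers cannot recognize this robot and cannot sense the orientation of any neighbor. The final radius is optimal up to a constant factor, and the assembled team travels at a speed independent of $N$. In contrast to [1], sensing is assumed to be mutual and the feedback is sampled.

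Several ingredients have precedents. Letting only the higher end of a link move follows [4], and ignoring links that have a local detour follows the use of proximity graphs in [3]. Compaction toward a corner with a decreasing coordinate sum is used in centralized reconfiguration [17], and the hops below resemble the toppling of sand piles [18]. The use of motion to convey information appears in [19]. The proofs are self-contained.

## 2 Problem Formulation

Consider $N$ robots in the obstacle-free plane. Robot $i$ is a disk of diameter $\delta$ with center $p_i=(x_i,y_i)$ and orientation $\theta_i$, and it obeys

$$\dot p_i=v_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\omega_i,\qquad |v_i|\le\bar v,\quad |\omega_i|\le\bar\omega. \tag{1}$$

Two robots collide if $\|p_i-p_j\|<\delta$, so contact is allowed. The sensing graph $\mathcal G(t)$ joins two robots if their distance is at most $R$.

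The controller has one parameter, a spacing $s\ge\delta$. Time is divided into rounds of duration $3s/\bar v+3\pi/\bar\omega$. At the start of a round, a robot measures the unlabeled set of relative positions of all robots within distance $R$. Since it knows its own absolute orientation, it can express them in common axes. It then selects a path of at most two straight segments, of total length at most $3s$, and possibly a final orientation. By alternately turning in place and driving straight, the unicycle (1) completes this plan within the round. Measurement and motion are exact. The analysis holds for any speed profile along the paths.

The followers $2,\dots,N$ all use the same map from the current measurement to a plan, and retain nothing between rounds. The informed robot $1$ has memory. It knows its own position, the destination $p^*$, the desired orientation $\theta^*\in(-\pi,\pi]$ and a bound $\bar N\ge N$. The informed robot of [1] also uses the team size.

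**Assumption 1.** $R\ge14s$, and the graph joining robots at distance at most $r\triangleq R-11s$ is initially connected.

**Assumption 2.** The initial distance between any two robots is at least $\sqrt2\,s$.

The objective is to stop all robots close to $p^*$ with orientation $\theta^*$, with no collision and with $\mathcal G(t)$ connected throughout. If the centers of $N$ non-colliding robots lie within distance $\rho$ of a point, comparing areas gives

$$\rho\ge\tfrac{\delta}{2}\left(\sqrt N-1\right). \tag{2}$$

Outside the statements of Theorems 2 and 3 and the remarks, lengths are measured in units of $s$. Thus $\delta\le1$ and $r=R-11\ge3$.

## 3 Control Design

### 3.1 Links and Tethers

Let $e_1=(1,0)$ point east and $e_2=(0,1)$ point north. The *height* of a point is $h(x,y)=x+y$. Robot $j$ is *above* robot $i$ if $(h(p_j),x_j)$ is lexicographically greater than $(h(p_i),x_i)$. This is a total order.

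Two robots are *crowded* if $\|p_i-p_j\|_\infty<1$, and *close* if $\|p_i-p_j\|_\infty\le2$. They are *linked* if $p_i-p_j$ belongs to

$$K=\left\{(u,v):\ (|u+v|-4)_+^2+(|u-v|-4)_+^2\le2r^2\right\},$$

where $a_+=\max\{a,0\}$. This set is the Minkowski sum of the disk of radius $r$ and the diamond $|u|+|v|\le4$. Its flat sides will permit steps of fixed length even when a link is taut. Since $r\ge3$,

$$\{\|d\|\le r\}\cup\{\|d\|_1\le7\}\ \subset\ K\ \subset\ \{\|d\|\le r+4\}. \tag{3}$$

A configuration is *regular* if no pair is crowded and the links form a connected graph. Assumptions 1 and 2 make the initial configuration regular. In a regular configuration there is no collision and $\mathcal G$ is connected.

**Definition 1.** A link between robots $j$ and $i$ is a *tether*, with upper end $j$ and lower end $i$, if

- $j$ is above $i$ and is not close to $i$, and
- no robot $k$ that is close to $j$ and has $h(p_k)<h(p_j)$ is linked to $i$.

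The vector $p_i-p_j$ of a tether has nonpositive height. It therefore lies in at least one of the cones

$$W=\{(u,v):u\le-|v|\},\qquad S=\{(u,v):v\le-|u|\}.$$

The tether is *western* if this vector lies in $W$, and *southern* otherwise.

The equilibria will have the following shape, where $\mathbb Z_+=\{0,1,2,\dots\}$.

**Definition 2.** A finite set $Y\subset\mathbb Z_+^2$ is *balanced* if $z+g\in Y$ whenever $z\in Y$, $z+g\in\mathbb Z_+^2$ and

$$g\in\{(-1,0),\ (0,-1),\ (-2,1),\ (1,-2)\}.$$

The *parent* of a site $z=(z_1,z_2)\ne0$ is $z-e_1$ if $z_1>0$, and $z-e_2$ otherwise.

### 3.2 Control Development

The *follower law* consists of two rules. A follower that senses a crowded pair, possibly including itself, applies the tracking rule. Otherwise it applies the compaction rule.

**Compaction rule.** Each robot $j$ is assigned at most one *proposal*.

**(C1)** If $j$ is the lower end of a tether, it has no proposal.

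**(C2)** If $j$ is the upper end of some tether and the lower end of none, it proposes a straight step. The step is $-e_1$ if all its tethers are western, $-e_2$ if all are southern, and $-e_1-e_2$ otherwise.

**(C3)** If $j$ is an end of no tether, it proposes the first available move, if any, among the west slide, south slide, west hop and south hop.

To define these moves, let $C_j$ consist of $j$ and the robots close to it, and let $B_j=\{k\in C_j:x_k<x_j,\ |y_k-y_j|<1\}$. The *west slide* is the horizontal move to the abscissa

$$x_j^+=\max\Big\{x_j-1,\ \min_{k\in C_j}x_k,\ \max_{k\in B_j}(x_k+1)\Big\}, \tag{4}$$

with the last term omitted if $B_j$ is empty. It is available if $x_j^+<x_j$. The *west hop* is the path

$$p_j\ \to\ p_j+e_2\ \to\ p_j+e_2-2e_1.$$

It is available if there is a robot at $p_j-2e_1$ and the path keeps $\|\cdot\|_\infty$-distance at least $1$ from every other robot. The south slide and south hop are obtained by exchanging the coordinates.

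Robot $j$ executes its proposal unless some robot $k$ above it with $\|p_k-p_j\|_\infty<4$ also has a proposal. In all other cases it stays.

The moves in (C3) depend only on robots at $\|\cdot\|_\infty$-distance less than $3$. By Definition 1 and (3), the proposal of any robot depends only on robots within distance $r+4$ of it. Since $r+4+4\sqrt2<R-1$, the rule is local:

**(L)** The outcome of the compaction rule for a robot depends only on the robots within distance $R-1$ of it.

**Tracking rule.** Robot $j$ looks for a robot at a position $p_j-e_1+w$ with $\|w\|_\infty\le1/4$. If there is none, it looks for one at $p_j-e_2+w$ with $\|w\|_\infty\le1/4$. Should several qualify, it takes the lowest. If it finds a robot and $w\ne0$, it moves straight by $w$ and then turns to the orientation $8\arg w$. Otherwise it neither moves nor turns.

**Informed robot.** Let $T(n)=4n^3\lceil R/s\rceil$ and $\eta=(\frac12,\frac12)$. The informed robot runs four stages.

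1. It applies the follower law for $T(\bar N)$ rounds.

2. It sets $q=p_1$, and skips this stage if neither $q-e_1$ nor $q-e_2$ is occupied. Otherwise it moves to $q-\eta$. In each later round it replaces $q$ by the first occupied point among $q-e_1$ and $q-e_2$, and moves to the new $q-\eta$. When neither is occupied, it moves to $q-2\eta$ and ends the stage. All these moves are straight.

3. It applies the follower law for another $T(\bar N)$ rounds.

4. It sets $\Delta=p^*-p_1$, $M=\lceil16\|\Delta\|\rceil+1$ and $\phi=\pi/4+\theta^*/8$. It makes one straight step per round, $w_1,\dots,w_{2M+1}$, where
$$w_k=w^*\triangleq\tfrac1{32}(\cos\phi,\sin\phi)\quad(k\text{ odd}),\qquad w_k=\frac{\Delta-(M+1)w^*}{M}\quad(k\text{ even}). \tag{5}$$
After the last step it turns to $\theta^*$ and stops.

The steps (5) sum to $\Delta$ and satisfy $\|w_k\|\le1/8$. Both coordinates of $w^*$ are positive, and $8\arg w^*=\theta^*$ modulo $2\pi$.

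## 4 Connectivity and Convergence Analysis

### 4.1 Connectivity Analysis

One property of $K$ shows both that a step in (C2) breaks no tether and that nothing can obstruct it.

**Lemma 1.** Let $d\in K$ and $\|e\|_\infty\le2$. If $d$ and $e$ both lie in $W$, or both lie in $S$, then $d-e\in K$.

*Proof.* Let $\ell$ be either of the linear forms $u+v$ and $u-v$. Neither form changes sign on $W$ or on $S$, and $|\ell(e)|\le4$. Hence $|\ell(d-e)|\le\max\{|\ell(d)|,4\}$, which gives $(|\ell(d-e)|-4)_+\le(|\ell(d)|-4)_+$. ∎

**Theorem 1.** Suppose the configuration is regular at the start of a round. Let any subset of the robots apply the follower law while the rest stay. Then the configuration is regular throughout the round, and $\min_ix_i$ and $\min_iy_i$ have the same values at its end as at its start.

*Proof.* No pair is crowded, so only the compaction rule is used.

*Collision avoidance.* It is first shown that a proposed path keeps $\|\cdot\|_\infty$-distance at least $1$ from the starting position of every other robot. For hops this is part of the definition. A robot that obstructs a westward move of $j$ of length at most $1$ is located at $p_j+e$, where

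$$e=(\alpha,\beta),\qquad -2<\alpha\le-1,\qquad |\beta|<1. \tag{6}$$

Such a robot belongs to $B_j$, so the slide (4) stops in time.

Suppose the step $-e_1$ in (C2) is obstructed. The vector $e$ in (6) lies in $W$ and has negative height. Robot $j$ has a western tether to some robot $i$, and Lemma 1 with $d=p_i-p_j$ shows that the obstructing robot is linked to $i$. This contradicts Definition 1. Southward moves are handled in the same way.

If the step $-e_1-e_2$ is obstructed by a robot at $p_j+e$, then both coordinates of $e$ lie in $(-2,1)$, and one is at most $-1$. Thus $h(e)<0$, and $e\in W\cup S$. Robot $j$ has a tether in each cone, so the same contradiction follows.

Two robots that both move start at $\|\cdot\|_\infty$-distance at least $4$. Their displacements remain in $[-2,1]^2$, so this distance never falls below $1$.

*Connectivity.* At the start of the round, the close pairs and the tethers form a connected graph. To see this, use induction over the links in order of the sum of the heights of their ends. If a link $\{j,i\}$ with $j$ above $i$ is neither close nor a tether, Definition 1 provides a close pair $\{j,k\}$ and a link $\{k,i\}$ with a smaller sum.

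All these pairs remain linked during the round. In a close pair at most one robot moves, along a path whose displacement has $\|\cdot\|_1$-norm at most $3$. The $\|\cdot\|_1$-distance of the pair therefore stays at most $7$, and (3) applies. In a tether, the lower end stays. The displacement of the upper end lies in $W$ if the tether is western and in $S$ if it is southern, so Lemma 1 applies.

*Minima.* A step in (C2) with a westward component is made only by a robot with a western tether, whose lower end is more than $2$ further west. A west slide or west hop ends no further west than some close robot. Hence $\min_ix_i$ does not decrease. Only a south hop increases an abscissa, and it leaves behind a close, and therefore stationary, robot with the old abscissa. Hence the minimum does not increase. The ordinates are treated in the same way. ∎

### 4.2 Convergence Analysis

The next lemma excludes spurious equilibria. In particular, a team that has stopped must lie on a single lattice.

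**Lemma 2.** If no robot of a regular configuration has a proposal, then there are no tethers and the set of positions is $c+Y$, where $c=(\min_ix_i,\min_iy_i)$ and $Y$ is balanced. Moreover, $\|z\|<2\sqrt N$ for all $z\in Y$.

*Proof.* If there were a tether, the robot above all other ends of tethers would have a proposal by (C2). So there are none, and the close pairs form a connected graph, as in the proof of Theorem 1. By (C3), no slide or hop is available.

Call a robot *west-minimal* if no close robot has a smaller abscissa, and define *south-minimal* likewise. By (4), a robot at $q$ that is not west-minimal has a *west blocker* at $q+(-1,\beta)$ with $|\beta|<1$. One that is not south-minimal has a *south blocker* at $q+(\alpha,-1)$ with $|\alpha|<1$.

Say that the robot at $q$ *rests on* a point $c$ if $q-c\in\mathbb Z_+^2$ and the following holds for every integer vector $z$ with $0\le z\le q-c$ coordinatewise: there is a robot at $c+z$, which is west-minimal if $z_1=0$ and south-minimal if $z_2=0$.

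*Step 1: if close robots at $q$ and $q'$ rest on $c$ and $c'$, then $c=c'$.* Suppose $c_1<c_1'$. The robot at $(c_1',q_2')$ is west-minimal. If $q_1<c_1'$, then $q_1\ge q_1'-2\ge c_1'-2$, so the robot at $q$ is close to it and further west. If $q_1\ge c_1'$, the occupied row from $(c_1,q_2)$ to $q$ contains a robot with abscissa in $[c_1'-1,c_1')$, which is again close to it and further west. Both cases are impossible. By symmetry, $c=c'$.

*Step 2: every robot rests on some point.* Use induction on the height, noting that blockers have smaller height than the robot they block. Consider the robot at $q$.

If it is both west-minimal and south-minimal, it rests on $q$.

If it is neither, it has blockers at $q'=q+(-1,\beta)$ and $q''=q+(\alpha,-1)$. These are close to each other, so by Step 1 they rest on the same point $c$. Then $q'-q''$ is an integer vector, which forces $\alpha=\beta=0$. Thus $q=q'+e_1=q''+e_2$, and $q$ rests on $c$.

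If it is south-minimal but not west-minimal, its west blocker at $q'=q+(-1,\beta)$ rests on some $c$, and $\beta\ge0$. The point $q'-e_2$ is unoccupied, since a robot there would be close to $q$ and further south. Hence $q_2'=c_2$, so the blocker is south-minimal and $\beta\le0$. Thus $q=q'+e_1$ rests on $c$. The remaining case is symmetric.

*Step 3: the shape.* By connectivity all robots rest on one point $c$. The positions therefore form a set $c+Y$, where $Y\subset\mathbb Z_+^2$ is closed under decreasing a coordinate. Let $(m,n)\in Y$ with $m\ge2$. If $(m-2,n+1)\notin Y$, then $(m-1,n+1)$ and $(m,n+1)$ are also vacant, while $(m-2,n)$ is occupied. A west hop would then be available. Together with the symmetric argument, this shows that $Y$ is balanced.

Finally, if $(m,n)\in Y$, then $Y$ contains

$$\{(a,b)\in\mathbb Z_+^2:\ b\ge n,\ a+2(b-n)\le m\}\quad\text{and}\quad\{(a,b)\in\mathbb Z_+^2:\ a\ge m,\ b+2(a-m)\le n\}.$$

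These sets have $\lfloor(m+2)^2/4\rfloor$ and $\lfloor(n+2)^2/4\rfloor$ elements and share only $(m,n)$. Hence $N>(m^2+n^2)/4$. ∎

**Theorem 2.** Let $s\ge\delta$ and $R\ge14s$. Suppose that Assumptions 1 and 2 hold or, more generally, that the initial configuration is regular. In each round let an arbitrary set of active robots apply the follower law while the others stay. Then there is no collision, $\mathcal G(t)$ is always connected, and at most $T(N)=4N^3\lceil R/s\rceil$ moves are made in total.

If every robot is active infinitely often, the team stops in a configuration $c+sY$ without proposals. Here $Y$ is balanced, $c$ is the coordinatewise minimum of the initial positions, and every center is within $2s\sqrt N$ of $c$. If all robots are always active, this takes at most $T(N)$ rounds. For $s=\delta$ the final contact graph is connected, so strong gathering is achieved.

*Proof.* Collision avoidance, connectivity and the invariance of $c$ follow from Theorem 1.

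Slides can be arbitrarily short, so they are counted by rank and not by length. Let $X$ be the set of real numbers that differ by an integer from some initial coordinate. It has $\kappa\le2N$ points in $[0,1)$. By (C2), (4) and the definition of a hop, all coordinates lie in $X$ at the end of every round. Let $\nu:X\to\mathbb Z$ be an increasing bijection, so that $\nu(x+1)=\nu(x)+\kappa$, and define

$$\Phi=\sum_{i=1}^N\big[\nu(x_i)-\nu(c_1)+\nu(y_i)-\nu(c_2)\big]\ \ge0.$$

A slide lowers $\Phi$ by at least $1$, and every other move lowers it by at least $\kappa$. By connectivity, each coordinate is initially within $NR$ of its minimum. Hence the initial value of $\Phi$ is at most $2N\cdot\kappa N\lceil R\rceil\le T(N)$, which bounds the number of moves.

If any robot has a proposal, the one above all other such robots moves as soon as it is active. So no proposal remains after the last move, and Lemma 2 describes the final configuration. If all robots are active, every round until then contains a move. For $s=\delta$, each robot other than the one at $c$ touches its parent. ∎

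From now on $s=2\delta$, so that $\delta=1/2$ in the chosen units, and all robots are active in every round. The next lemma shows that the informed robot can reach the corner of the formation by passing between the rows.

**Lemma 3.** Suppose Stage 2 starts from a regular configuration $c+Y$ without proposals, with the informed robot at $c+z_0$ and $z_0\ne0$. The stage lasts at most $N+1$ rounds, causes no collision and keeps $\mathcal G(t)$ connected. It ends in a regular configuration with the informed robot at $c-(1,1)$ and all followers in $c+\mathbb Z_+^2$.

*Proof.* Take $c=0$. The followers alone form a regular configuration, because every site of $Y\setminus\{0,z_0\}$ is close to its parent and, if that parent is $z_0$, to the parent of $z_0$.

Consider any run of Theorem 2 for the followers alone. They occupy sites of $\mathbb Z_+^2$ after every round, so each move is by $-e_1$, $-e_2$, $-e_1-e_2$, $(-2,1)$ or $(1,-2)$. Call a site $z\in Y$ *low* if $h(z)<h(z_0)$. Since $Y$ is balanced, a move from a low site would end at another low site. All low sites are initially occupied, and a proposed path never ends at an occupied site. Hence the followers on low sites never move.

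It is now shown by induction that, during Stage 2, the followers perform such a run with some of them inactive. In the first round none of them moves. At the start of a later round, the informed robot is at $q-\eta$, where $q$ is obtained from $z_0$ by repeatedly taking parents. It is crowded with a follower on a low site at distance $1/\sqrt2$, namely the one at $q$ if $q\ne z_0$, and the one at the parent of $z_0$ otherwise.

Every follower within distance $R-1$ of the informed robot senses this pair and applies the tracking rule. Any follower that applies the tracking rule stays, because the other followers are exactly on lattice sites and the informed robot is at $\|\cdot\|_\infty$-distance at least $1/2$ from every site. By (L), the remaining followers act as they would if the informed robot were absent. This completes the induction, and Theorem 1 keeps the followers separated and connected among themselves.

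The informed robot reaches $(-1,-1)$ after $h(z_0)+2\le N+1$ rounds. Its path keeps distance at least $1/2$ from every site of $\mathbb Z_+^2$, except from its own site in the first round, so it does not collide with a stationary follower. A moving follower starts more than $R-1\ge13$ away and travels at most $3$. The informed robot is always within distance $2$ of a low site, and it ends close to the follower at $0$ and crowded with none. ∎

In Stage 4 the parent relation becomes a directed spanning tree rooted at the informed robot, along which its steps are copied. The odd steps create crowded pairs, which keep the tracking rule in force wherever the lattice is deformed.

**Lemma 4.** Let $N\ge4$, and suppose Stage 4 starts from a regular configuration $c+Y$ without proposals, with the informed robot at $c$. Put $w_k=0$ for $k\notin\{1,\dots,2M+1\}$ and $\xi(t)=\sum_{k\le t}w_k$. After $t\ge0$ rounds, the robot that started at $c+z$ is at

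$$p_z(t)=c+z+\xi\big(t-h(z)\big). \tag{7}$$

Every move of a follower is made under the tracking rule, there is no collision, and $\mathcal G$ remains connected.

*Proof.* Equation (7) holds for $t=0$, and for the informed robot at all times. Assume that it holds for all robots at time $t$. Since $\|w_k\|_\infty\le1/8$ and $|h(z')-h(z)|\le2\|z'-z\|_\infty$,

$$\|p_{z'}-p_z-(z'-z)\|_\infty\le\tfrac14\|z'-z\|_\infty. \tag{8}$$

Call a pair of sites $z-e_l,\ z\in Y$ with $l\in\{1,2\}$ an *edge*, and give it the *index* $k=t+1-h(z)$. By (7),

$$p_{z-e_l}=p_z-e_l+w_k. \tag{9}$$

It must be shown that each follower $z$ moves by $w_{t+1-h(z)}$.

*Case 1: follower $z$ applies the tracking rule.* Suppose robot $z'$ is within $\|\cdot\|_\infty$-distance $1/4$ of $p_z-e_l$, and put $a=\|z'-z+e_l\|_\infty$. By (8), $a\le\frac14+\frac14(a+1)$, so the integer $a$ is zero. Together with (9), this shows that the follower finds exactly its parent and makes the required move.

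*Case 2: follower $z$ senses no crowded pair.* The first claim is that no edge with both ends within $\|\cdot\|_\infty$-distance $3$ of $z$ has an index $k\in\{1,\dots,2M+1\}$. Suppose there is such an edge.

- If $k$ is odd, its two robots are crowded by (9), because $w_k\in(0,1/8]^2$.
- If $k$ is even and its lower site is not $0$, the edge from that site to its parent has the odd index $k+1\le2M+1$.
- If $k$ is even and its lower site is $0$, an edge between heights $1$ and $2$ has the odd index $k-1\ge1$. Such an edge exists because $N\ge4$.

In each case there is a crowded pair whose sites are within $\|\cdot\|_\infty$-distance $4$ of $z$. By (8), both robots are within distance $5\sqrt2<R$ of the follower, which is a contradiction.

Any $z'\in Y$ with $\|z'-z\|_\infty\le3$ is joined to $z$ by edges of this kind, through the coordinatewise minimum of $z$ and $z'$. Hence $p_{z'}-p_z=z'-z$ for all these sites. Taking $z'$ to be the parent gives $w_{t+1-h(z)}=0$, so it remains to show that the follower has no proposal.

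By (8), all other robots are at $\|\cdot\|_\infty$-distance at least $3$. The availability of slides and hops is thus the same as in $c+Y$, where there is none.

Suppose the follower is the upper end of a western tether with vector $d=p_{z'}-p_z$. If $z_1>0$, there is a robot at $p_z-e_1$. It is linked to $z'$ by Lemma 1, contradicting Definition 1. If $z_1=0$, then $z_1'-z_1\ge0$, and (8) gives

$$d_1\ge-\tfrac14\|z'-z\|_\infty,\qquad \|d\|_\infty\ge\tfrac34\|z'-z\|_\infty.$$

This contradicts $d_1=-\|d\|_\infty$, which holds on $W$. Southern tethers are excluded in the same way. So the follower stays, and (7) holds at time $t+1$.

To cover the motion within a round, extend $\xi$ by linear interpolation. Robot $z$ is then at $c+z+\xi(t-h(z)+\lambda_z)$ for some $\lambda_z\in[0,1]$. Two robots with $\|z-z'\|_\infty=m\ge1$ remain at distance at least $m-(2m+1)/8\ge5/8>\delta$. Each follower remains within distance $2$ of its parent. ∎

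**Theorem 3.** Let $s=2\delta$ and $4\le N\le\bar N$, let Assumptions 1 and 2 hold, and let all robots be active in every round. For every $p^*$ and $\theta^*$, the controllers of Section 3.2 ensure that no collision occurs and that $\mathcal G(t)$ is connected for all $t\ge0$. After at most

$$12\,\bar N^3\left\lceil\frac R{2\delta}\right\rceil+\frac{16\,\|p_1(0)-p^*\|}{\delta}$$

rounds, all robots are permanently at rest, with

$$p_1=p^*,\qquad \|p_i-p^*\|<4\delta\sqrt N,\qquad \theta_i=\theta^*,\qquad i=1,\dots,N.$$

*Proof.* By Theorem 2, Stage 1 ends in a regular configuration without proposals. Either the informed robot is already at the coordinatewise minimum of all positions, or Lemma 3 takes it to such a position. Every compaction move lowers a coordinate, so by Theorem 1 the informed robot does not move in Stage 3. By Theorem 2, that stage ends in a configuration $c+Y$ that satisfies the hypotheses of Lemma 4. These results also give collision avoidance and connectivity in every stage.

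Since $h(z)\le N-1$ on $Y$, equation (7) shows that the team occupies $p^*+Y$ from round $2M+N$ of Stage 4 onward. Lemma 2 gives the radius. The last move of each follower is $w_{2M+1}=w^*$ and is made under the tracking rule. It therefore leaves the follower with orientation $8\arg w^*=\theta^*$ modulo $2\pi$, and the follower never turns again.

Let $D=\|p_1(0)-p^*\|$. The point $c$ is the coordinatewise minimum of the initial positions, possibly shifted by $(-1,-1)$. Hence $\|\Delta\|\le D+\sqrt2NR$, and the number of rounds is at most

$$2T(\bar N)+(N+1)+(2M+N)\ \le\ 2T(\bar N)+32D+47NR\ \le\ 3T(\bar N)+32D.$$

Restoring the unit $s=2\delta$ gives the stated bound. ∎

**Remark 1.** By (2), the radii in Theorems 2 and 3 for $s=\delta$ and $s=2\delta$ are within a constant factor of what any controller can achieve, including a centralized one. The cubic term in the time bound is paid only once. Any further destination at distance $D$ is reached by repeating Stage 4, which takes $O(\sqrt N+D/\delta)$ rounds by (7) and Lemma 2.

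**Remark 2.** The absolute orientation measurement cannot simply be dropped from Theorem 2. This follows from the symmetry argument of Suzuki and Yamashita [20]. Place the robots on a regular $N$-gon, all facing outward, and keep them all active. Under any common deterministic law that uses only body-frame measurements, they remain on a regular $N$-gon. Without collisions, its radius is at least $N\delta/(2\pi)$.

## 5 Example

The following run is computed by hand. Let $s=1$ and $R=14$, and place robots A, B, C and D at $(0,0)$, $(1.5,0)$, $(3,0)$ and $(6,0)$. All robots are active. Initially D has western tethers to the other three, which therefore wait.

| Round | Robot | Move | New position |
|---|---|---|---|
| 1 | D | step (C2) | $(5,0)$ |
| 2 | D | slide | $(4,0)$ |
| 3 | C | slide | $(2.5,0)$ |
| 4 | D | slide | $(3.5,0)$ |
| 5 | D | hop | $(1.5,1)$ |
| 6 | D | slide | $(0.5,1)$ |
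| 7 | B | slide | $(1,0)$ |
| 8 | C | slide | $(2,0)$ |
| 9 | D | slide | $(0,1)$ |

The final set $\{(0,0),(1,0),(2,0),(0,1)\}$ is balanced. If A is the informed robot, Stage 2 is skipped. In Stage 4, B and D repeat each step of A one round later, and C repeats it two rounds later.

## 6 Conclusion

Under Assumptions 1 and 2, rendezvous with limited-range sensing does not require collision avoidance to be suspended. A memoryless local law gathers any number of disk robots into a region of optimal order. In synchronous rounds, one informed robot that knows a bound on the team size can bring a team of four or more to a chosen destination and orientation, using motion alone.

The law relies on exact measurements, and no robustness to noise or occlusion is claimed. The cubic bound on the assembly time is not claimed to be optimal. It remains open whether the initial spacing, the connectivity margin or the informed robot's knowledge of $\bar N$ can be removed.

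## References

[1] Z. Kan, J. Klotz, E. L. Pasiliao Jr., J. M. Shea, W. E. Dixon, "Decentralized rendezvous of nonholonomic robots with sensing and connectivity constraints," arXiv preprint, February 2014.

[2] H. Ando, Y. Oasa, I. Suzuki, M. Yamashita, "Distributed memoryless point convergence algorithm for mobile robots with limited visibility," *IEEE Trans. Robot. Autom.*, vol. 15, 1999.

[3] J. Cortés, S. Martínez, F. Bullo, "Robust rendezvous for mobile autonomous agents via proximity graphs in arbitrary dimensions," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[4] P. Flocchini, G. Prencipe, N. Santoro, P. Widmayer, "Gathering of asynchronous robots with limited visibility," *Theor. Comput. Sci.*, vol. 337, 2005.

[5] D. V. Dimarogonas, K. J. Kyriakopoulos, "On the rendezvous problem for multiple nonholonomic agents," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[6] L. Pagli, G. Prencipe, G. Viglietta, "Getting close without touching: near-gathering for autonomous mobile robots," *Distrib. Comput.*, vol. 28, 2015.

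[7] J. Castenow et al., "A unifying approach to efficient (near)-gathering of disoriented robots with limited visibility," arXiv:2206.07567.

[8] J. Czyzowicz, L. Gąsieniec, A. Pelc, "Gathering few fat mobile robots in the plane," *Theor. Comput. Sci.*, vol. 410, 2009.

[9] C. Agathangelou, C. Georgiou, M. Mavronicolas, "A distributed algorithm for gathering many fat mobile robots in the plane," *Proc. PODC*, 2013.

[10] A. Bandettini, F. Luporini, G. Viglietta, "A survey on open problems for mobile robots," arXiv:1111.2259.

[11] S. Gan Chaudhuri, K. Mukhopadhyaya, "Leader election and gathering for asynchronous transparent fat robots without chirality," arXiv:1208.4484.

[12] A. Cord-Landwehr et al., "Collisionless gathering of robots with an extent," *Proc. SOFSEM*, 2011.

[13] K. Bolla, T. Kovács, G. Fazekas, "Gathering of fat robots with limited visibility and without global navigation," *Swarm and Evolutionary Computation*, LNCS 7269, 2012.

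[14] A. Sil, S. Gan Chaudhuri, "Line formation by fat robots under limited visibility," arXiv:1710.09398.

[15] S. Cannon, J. J. Daymude, D. Randall, A. W. Richa, "A Markov chain algorithm for compression in self-organizing particle systems," arXiv:1603.07991.

[16] G. A. Di Luna, P. Flocchini, N. Santoro, G. Viglietta, Y. Yamauchi, "Shape formation by programmable particles," arXiv:1705.03538.

[17] I. Kostitsyna, T. Ophelders, I. Parada, T. Peters, W. Sonke, B. Speckmann, "Optimal in-place compaction of sliding cubes," *Proc. SWAT*, 2024.

[18] E. Goles, M. A. Kiwi, "Games on line graphs and sand piles," *Theor. Comput. Sci.*, vol. 115, 1993.

[19] Y. Dieudonné, S. Dolev, F. Petit, M. Segal, "Deaf, dumb, and chatting asynchronous robots," *Proc. OPODIS*, 2009.

[20] I. Suzuki, M. Yamashita, "Distributed anonymous mobile robots: formation of geometric patterns," *SIAM J. Comput.*, vol. 28, 1999.
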